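\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\fsum}{f_{\mathrm{sum}}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\title{Turing meets Borsuk: The Advice Needed for Least Squares on Semialgebraic Input Classes Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turing machines cannot solve least squares problems with error control, but they can do so once the rank of the matrix is supplied. We ask how much side information is needed when the inputs lie in a given compact semialgebraic class. Every point of the class counts as an input and is accessed through an approximation oracle. The advice is one of $k$ labels and depends only on the input.

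For the pseudoinverse and the minimum norm solution, we show that the least sufficient $k$ can be computed from a description of the class. Our main result is that this fails when any least squares solution is accepted. For $m\ge n+10$ equations in $n$ unknowns, the question whether $k$ labels suffice is undecidable exactly if $2\le k\le n$. In particular, it is undecidable whether one bit suffices for a class of $12\times2$ systems. Over systems of all sizes, the least $k$ cannot be approximated within a factor below $3/2$, even up to an additive constant. For $4\le k\le n$ and $m\ge n+10$, undecidability also holds for a single-valued quantity, the sum of the entries of the minimum norm solution. The proofs identify a homotopy obstruction to sharing the inputs among few algorithms.
\end{abstract}

\section{Introduction}

Least squares problems are solved routinely in statistics, signal processing and control, and the pseudoinverse expresses a solution in closed form. If the data are only accessible through approximations, however, no algorithm evaluates this expression with error control. Boche, Fono and Kutyniok \cite{BFK} proved non-approximability results on Turing machines for the pseudoinverse and five related quantities. They traced the failure to information about the input, notably its rank, that approximations do not reveal. They also proposed to examine the class of inputs occurring in an application in order to find out whether it admits an effective algorithm. Related barriers for optimization problems on prescribed input classes appear in \cite{BHV}. This leads to a quantitative question: how much information is missing on a given class, and can this amount be determined from a description of the class?

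Ziegler and Brattka \cite{ZB} showed that linear systems can be solved effectively when the rank is known. Ziegler \cite{Ziegler} measured missing information by the least number of values that a piece of discrete advice must be able to take. The topological counterpart of this number, the cardinal of discontinuity, goes back to Weihrauch (see \cite[Section~1.3]{Ziegler}), and it is bounded above by the level of discontinuity studied by Hertling \cite{Hertling}. Ziegler determined the optimal advice for several individual problems, among them computing the rank, a kernel vector and an eigenbasis. His lower bounds come from nested convergent sequences, called flags, and are local in nature. He also gave a function on the circle, defined by distinguishing rational from irrational arguments, for which two advice values fail for a global reason (\cite[Example~23]{Ziegler}, reproduced in \cite[Section~5]{BP}).

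The case without advice is closely related to the question whether a family of linear systems has a solution depending continuously on the parameters. Fefferman and Koll\'ar \cite{FK} answered that question by a finite refinement procedure, which is effective for semialgebraic families. To our knowledge, it has not been settled whether a decision procedure exists as soon as one bit of advice is allowed. We show that none exists.

\subsection{Problem Statement}

For $A\in\C^{m\times n}$ and $b\in\C^m$, the least squares problem asks for some element of
\[
  \LS(A,b):=\{x\in\C^n : x \text{ minimizes } \norm{Ax-b}_2\}=\{x\in\C^n: A^HAx=A^Hb\}.
\]
The element of least norm is $A^\dagger b$. The six functions studied in \cite{BFK} are
\[
\begin{array}{lll}
 \text{I. } A^\dagger, \qquad & \text{II. } \norm{A^\dagger}_F, \qquad & \text{III. } \norm{AA^\dagger b-b}_2,\\[3pt]
 \text{IV. } A^\dagger b, \qquad & \text{V. } \norm{A^\dagger b}_2, \qquad & \text{VI. } \norm{A}_F\norm{A^\dagger}_F.
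\end{array}
\]
We also consider $\fsum(A,b):=\sum_{i=1}^n(A^\dagger b)_i$, the prediction of the minimum norm fit at the point $(1,\dots,1)$.

For any such problem $P$ and a set $D$ of inputs, let $\adv(P,D)$ be the least $k$ such that $D$ is a union of $k$ sets on each of which some Turing machine solves $P$ with error control. Thus $\adv(P,D)=1$ means that no advice is needed, and $\adv(P,D)\le2$ means that one bit suffices. We ask whether $\adv(P,D)$ can be computed when $D$ is given by polynomial equations and inequalities.

\subsection{Contributions}

The following results concern compact semialgebraic classes in the oracle model of Section~\ref{sec:model}, with advice that depends only on the input.
\begin{itemize}
\item For $m\ge n+10$ we determine for which $k$ the question whether $\adv(\LS,D)\le k$ is decidable (Theorem~\ref{thm:main}). It is undecidable for all $2\le k\le n$. The remaining values are the decidable ones, and these are essentially covered by \cite{FK} and \cite{ZB}.
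\item The uncertainty grows linearly with the number of unknowns. For every $j$, classes of $(15j-3)\times(3j-1)$ systems needing at most $2j$ labels cannot be told apart from those needing the maximal number $3j$ (Theorem~\ref{thm:gap}).
\item Undecidability does not depend on the freedom to choose among several solutions. It holds for $\fsum$ if $4\le k\le n$ and $m\ge n+10$ (Theorem~\ref{thm:sum}). In particular, the cardinal of discontinuity of semialgebraic functions is uncomputable.
\item For the functions I.--VI., in contrast, the optimal advice equals the level of discontinuity and can be computed (Theorem~\ref{thm:MP}).
\end{itemize}
The source of undecidability is the theorem of \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'inek and Wagner \cite{CKMVW} on extending maps into the $2$-sphere. Our main construction is a family of linear systems in two unknowns on which every admissible assignment of one bit, however irregular, yields such an extension.

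\subsection{Outline}

Section~\ref{sec:model} fixes the model of computation. Section~\ref{sec:results} states and discusses the theorems, and the Appendix contains the proofs.

\section{Digital Computations with Advice}\label{sec:model}

\subsection{Computable Analysis}

We use the oracle model of computable analysis \cite{Ko,Weihrauch} and identify $\C$ with $\R^2$. A \emph{representation} of a vector $z$ is any sequence $(z_N)$ of rational vectors with $\norm{z_N-z}\le2^{-N}$. A \emph{problem} $P$ assigns to each input $z$ a non-empty closed convex set $P(z)$ of admissible outputs in a Euclidean space. Functions are problems with one admissible output.

\begin{definition}
A problem $P$ is \emph{effectively solvable} on a set $E$ if an oracle Turing machine transforms every representation of every $z\in E$ into a representation of some element of $P(z)$. The \emph{advice number} $\adv(P,D)$ is the least $k$ such that $D$ is a union of $k$ sets on each of which $P$ is effectively solvable.
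\end{definition}

This is the notion of \cite{Ziegler}. The $k$ sets are arbitrary, and the element returned by a machine may depend on the representation.

\begin{remark}
Two conventions matter for our lower bounds. First, all points of $D$ count as inputs. We make no claim about the variant, used in \cite{BFK}, in which only computable points count. Second, the advice is a property of the input, as the rank is. Advice that may vary with the representation is a different notion \cite{BP}; see Remark~\ref{rm:local}.
\end{remark}

\subsection{Input Classes and Colorings}

A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. A map, possibly set-valued, is semialgebraic if its graph is. By the Tarski--Seidenberg theorem \cite{BPR}, quantifiers can be eliminated effectively from such descriptions, and first-order statements about them are decidable. An \emph{input class} is a non-empty compact semialgebraic subset of $\C^{m\times n}\times\C^m$. It is passed to an algorithm as a defining formula.

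\begin{definition}
A \emph{$k$-coloring} of $D$ for $P$ is a partition of $D$ into $k$ possibly empty color classes, together with a \emph{value} $\sigma(z)\in P(z)$ for each $z\in D$, such that the restriction of $\sigma$ to each color class is continuous. It is \emph{semialgebraic} if the classes and $\sigma$ are.
\end{definition}

A set-valued map $G$ is \emph{lower semicontinuous} if $\{z:G(z)\cap V\neq\emptyset\}$ is open in its domain for each open set $V$. The next lemma connects machines and colorings. It adapts the description of computable relations by Brattka and Hertling \cite{BH}.

\begin{lemma}\label{lem:machines}
Let $P$ be a problem.
\begin{enumerate}[label=(\alph*)]
\item If $P$ is effectively solvable on a set $E$, then there is a continuous map $\sigma$ on $E$ with $\sigma(z)\in P(z)$.
\item Let $E$ be semialgebraic, and let $G$ be a lower semicontinuous semialgebraic map on $E$ with non-empty closed values $G(z)\subset P(z)$. Then $P$ is effectively solvable on $E$.
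\end{enumerate}
Hence a semialgebraic $k$-coloring of $D$ implies $\adv(P,D)\le k$, which in turn implies that $D$ has a $k$-coloring.
\end{lemma}

The pseudoinverse is semialgebraic, and it is continuous on each set of matrices of constant rank \cite{Stewart}. Coloring by rank therefore gives
\begin{equation}\label{eq:rank}
  \adv(P,D)\le\min(m,n)+1
\end{equation}
for all problems considered here.

\section{Main Results}\label{sec:results}

\subsection{Undecidability of the Advice for Least Squares}

Our main theorem says that every threshold strictly between $1$ and the bound \eqref{eq:rank} is undecidable, provided that there are enough equations.

\begin{theorem}\label{thm:main}
Fix $n,k\ge1$ and $m\ge n+10$. Consider the question whether a given input class $D\subset\C^{m\times n}\times\C^m$ satisfies $\adv(\LS,D)\le k$. If $2\le k\le n$, it is undecidable, even for classes of real data. Otherwise it is decidable.
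\end{theorem}

The mechanism for $k=n=2$ is as follows. Consider inputs with zero matrix, indexed by the points of a simplicial complex $K$. Let each be a limit of three families of inputs whose solution sets are the three side lines of a triangle. The lines have no common point, so a machine responsible for the limit cannot serve all three families near it. Recording which machine serves which family gives a map from $K$ to $\R^3\setminus\{0\}$. Further inputs constrain the behavior over a $2$-sphere $L\subset K$, with the effect that two machines suffice exactly if $K$ retracts onto $L$.

\begin{remark}
The construction also shows that the procedure of \cite{FK} has no analogue for two pieces. It is undecidable whether a compact semialgebraic family of \emph{consistent} $13\times3$ systems is a union of two sets admitting continuous solutions. Moreover, no computable function of the description of $D$ bounds the length of the shortest semialgebraic $2$-coloring in the cases where one exists. Both statements are verified after the proof of Theorem~\ref{thm:main}.
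\end{remark}

\begin{remark}\label{rm:local}
Each class constructed for $k=2$ is a union of two relatively open semialgebraic sets with semialgebraic $2$-colorings; this is verified at the same place. The obstruction is therefore global, and flags cannot detect it. It also follows that one bit always suffices on these classes if it may depend on the representation. A machine then first finds one of the two open sets containing the input and reads the bit as a color for that set. Thus the two notions of advice compared in \cite{BP} already differ for least squares on compact semialgebraic classes.
\end{remark}

\subsection{Non-Approximability of the Advice Number}

Theorem~\ref{thm:main} leaves open the possibility of computing the advice number up to an error of one. The next result excludes every bounded additive error.

\begin{theorem}\label{thm:gap}
Fix $j\ge1$, $n=3j-1$ and $m=15j-3$. No algorithm distinguishes input classes $D\subset\C^{m\times n}\times\C^m$ with $\adv(\LS,D)\le2j$ from those with $\adv(\LS,D)=3j$. Consequently, for $1\le\rho<3/2$ and $C\ge0$, no algorithm computes for input classes of all sizes an integer $\alpha(D)$ with
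\[
  \adv(\LS,D)\le\alpha(D)\le\rho\,\adv(\LS,D)+C.
\]
\end{theorem}

We do not know whether some larger constant factor can be achieved.

\subsection{A Single Linear Functional of the Minimum Norm Solution}

With two bits of advice, the same kind of obstruction occurs for a function.

\begin{theorem}\label{thm:sum}
Fix $4\le k\le n$ and $m\ge n+10$. It is undecidable whether a given input class $D\subset\C^{m\times n}\times\C^m$ satisfies $\adv(\fsum,D)\le k$. It is also undecidable whether $D$ is a union of $k$ sets on each of which the restriction of $\fsum$ is continuous.
\end{theorem}

The classes used here contain complex data. We leave the cases $k=2,3$ open.

\subsection{Full Description of the Advice for the Pseudoinverse}

For a function $h$ and a set $D$, put $D^0:=D$, and let $D^{j+1}$ be the set of points of $D^j$ at which $h|_{D^j}$ is discontinuous.

\begin{theorem}\label{thm:MP}
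Let $h$ be one of the functions I.--VI., and let $D$ be a non-empty semialgebraic subset of its domain, not necessarily compact. Then
\[
  \adv(h,D)=\min\{j: D^j=\emptyset\}.
\]
This number can be computed from a formula for $D$, and the non-empty sets $D^j\setminus D^{j+1}$ form an optimal partition.
\end{theorem}

The upper bound is an effective version of \cite[Proposition~8]{Ziegler}, and the lower bound is a variant of the flag argument. They match because each of these functions is governed by a semicontinuous quantity, so that successive jumps cannot cancel.

\begin{remark}
Theorem~\ref{thm:MP} corrects two statements in \cite{BFK}. On the matrices of any fixed rank, also a deficient one, the pseudoinverse is effectively computable (compare \cite{ZB}). On the other hand, it is not enough that all non-zero entries are bounded away from zero. The matrices $\left(\begin{smallmatrix}1&1\\1&1+\delta\end{smallmatrix}\right)$ with $0\le\delta\le1$ have advice number $2$. Their pseudoinverses diverge along the computable sequence $\delta=2^{-N}$, so the non-approximability lemma of \cite{BFK} applies to them as well.
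\end{remark}

\section*{Appendix}

\subsection*{Tools from Topology}

We use the following three results.
\begin{itemize}
\item \emph{Michael's theorem} \cite{Michael}. Let $G$ be a lower semicontinuous map from a metric space to the non-empty subsets of a Euclidean space. Then there is a continuous map $\sigma$ such that each $\sigma(z)$ lies in the closed convex hull of $G(z)$.
\item \emph{Borsuk's homotopy extension theorem} \cite{Borsuk}. Let $Y$ be a closed subset of a metric space $X$, and let $\Omega$ be an open subset of a Euclidean space or a sphere. If two maps $Y\to\Omega$ are homotopic and one extends continuously to a map $X\to\Omega$, then so does the other.
\item \emph{Undecidability of retractability} \cite{CKMVW}, in a form due to Filakovsk\'y, Wagner and Zhechev and proved in \cite[Theorem~1.1 and footnote~2]{Skopenkov}. Given a finite $4$-dimensional simplicial complex $K$ and a subcomplex $L$ that is a subdivision of the boundary $\partial\Delta^3$ of the tetrahedron, no algorithm decides whether there is a continuous retraction $K\to L$.
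\end{itemize}

Throughout, $(K,L)$ is such a pair. We realize $K$ in $\R^9$ by placing its vertices at rational points of the moment curve. By searching through subdivisions, one computes a rational piecewise linear homeomorphism $g_0$ from $L$ onto the boundary of a rational tetrahedron with $0$ in its interior.

If a retraction $r$ exists, then a semialgebraic one exists. Indeed, take a fine rational subdivision of $K$ such that $g_0$ is linear on the simplices in $L$. Round the values of $g_0\circ r$ at the vertices outside $L$ to nearby rational vectors, and interpolate linearly. This gives a semialgebraic map $K\to\R^3\setminus\{0\}$ extending $g_0$. Now project radially onto $g_0(L)$ and apply $g_0^{-1}$.

For closed $F\subset K$ we write $d(p,F):=\min\{1,\dist(p,F)\}$, with $d(p,\emptyset)=1$. Passing from closed covers to maps into spheres by means of such functions is a classical device of dimension theory \cite{HW}.

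\subsection*{Proof of Lemma \ref{lem:machines}}

\begin{proof}
(a) Call a representation strict if all its defining inequalities are strict. Let $G(z)\subset P(z)$ be the set of points that the machine returns on strict representations of $z\in E$. Let $x\in G(z)$ and $\varepsilon>0$. On a strict representation leading to $x$, the machine prints an approximation with guaranteed error below $\varepsilon$ after reading finitely many entries. For all $z'\in E$ close to $z$, these entries also belong to a strict representation of $z'$, so $\dist(x,G(z'))\le2\varepsilon$. Thus $G$ is lower semicontinuous. Since $P(z)$ is closed and convex, Michael's theorem gives the claim.

(b) Call a pair $(U,V)$ of open rational balls good if $G(z')\cap V\ne\emptyset$ for all $z'\in E\cap U$. This property is decidable. Given a representation of $z\in E$, the machine searches at stage $N$ for a good pair $(U_N,V_N)$ such that $z\in U_N$, the radius of $V_N$ is at most $2^{-N}$, and $V_N\subset V_{N-1}$. Here $V_{-1}$ is the whole output space, and $z\in U_N$ is semi-decidable. The search succeeds because $G(z)$ meets $V_{N-1}$ and $G$ is lower semicontinuous. The centers of the $V_N$ represent a point at distance zero from the closed set $G(z)$.
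\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

We prove slightly more than is needed here, in preparation for Theorem~\ref{thm:gap}. Call a coloring of $D$ with finitely many colors \emph{thin} if each color class $c$ is contained in a relatively open set $O_c\subset D$ such that no point lies in three of the sets $O_c$. Then only the colors $c$ and $c'$ occur on $O_c\cap O_{c'}$ for $c\ne c'$. Every $2$-coloring is thin.

\begin{proposition}\label{prop:key}
From $(K,L)$ one can compute an input class $D(K)$ of real $12\times2$ systems with the following properties for the problem $\LS$.
\begin{enumerate}[label=(\alph*)]
\item If $K$ retracts onto $L$, then $D(K)$ has a semialgebraic $2$-coloring.
\item If $D(K)$ has a thin coloring, then $K$ retracts onto $L$.
\end{enumerate}
\end{proposition}

\subsubsection*{The Input Class}

Write $a^\pm:=\max(\pm a,0)$. On the plane $\Pi:=\{\zeta\in\R^3:\zeta_1+\zeta_2+\zeta_3=0\}$ we use the norm $|\zeta|:=\sum_i\zeta_i^+=\sum_i\zeta_i^-$. From $g_0$ we obtain by radial projection a semialgebraic homeomorphism
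\[
  g=(\zeta,\eta)\colon L\to\mathbb{S}:=\{(\zeta,\eta)\in\Pi\times\R:\max(|\zeta|,|\eta|)=1\}.
\]
The \emph{poles} $p_\pm:=g^{-1}(0,\pm1)$ are the only points of $L$ with $\zeta=0$. For $i\in\{1,2,3\}$, denote the other two indices by $i'<i''$ and put
\[
  \Lambda_i:=\{p\in L:\zeta_{i'}(p)\,\zeta_{i''}(p)\ge0\}.
\]
Equivalently, $\zeta_i(p)$ has maximal modulus among the three coordinates. These closed sets cover $L$. Away from the poles,
\begin{equation}\label{eq:lunes}
  \zeta_i\ne0 \text{ on } \Lambda_i,\qquad \zeta_i\zeta_j<0 \text{ on } \Lambda_i\cap\Lambda_j \text{ for } i\ne j.
\end{equation}

Denote the unknowns by $(x,y)\in\C^2$, and put $\beta_1:=x$, $\beta_2:=y$ and $\beta_3:=1-x-y$. Let $\ell_i$ be the line $\beta_i=0$, and let $v_i$ be the intersection point of $\ell_{i'}$ and $\ell_{i''}$. The three lines have no common point, the points $v_i$ are distinct, and $v_i\notin\ell_i$.

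For affine functions $e_1,e_2$ of $(x,y)$ and $q\in\R^{10}$, let $[e_1,e_2\mid q]$ be the $12\times2$ system with rows $e_1=0$, $e_2=0$ and $0=q_1,\dots,0=q_{10}$. The last ten rows distinguish inputs from each other but do not affect the minimizers. In all our inputs the first two rows are consistent, so $\LS$ is their solution set. The class $D(K)$ consists of four kinds of inputs.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Blanks} $o(p):=[0,0\mid(p,0)]$ for $p\in K$, with solution set $\C^2$.
\item \emph{Line inputs} $[t\beta_i,0\mid(p,0)]$ for $p\in K$, $0<t\le1$ and $i\in\{1,2,3\}$, with solution set $\ell_i$.
\item \emph{Vertex inputs} $[t\beta_{i'},t\beta_{i''}\mid(p,0)]$ for $i\in\{1,2,3\}$, $p\in\Lambda_i$ and $0<t\le1$, with solution set $\{v_i\}$.
\item \emph{Inverter inputs}
\[
  \Bigl[\,t\bigl(y-ws(sx-s+1)\bigr),\ u(x-as)\ \Bigm|\ \bigl((1-s)p_++sp_-,\ s(1-s)+t\bigr)\Bigr]
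\]
for $0\le u\le t\le s\le1$, $w\in\{0,1\}$ and $a\in\{1,2,3\}$.
\end{enumerate}
We say that the inputs (1)--(3) lie \emph{over} $p$. They form a compact set, and so do the inverter inputs. The last coordinate of $q$ shows that these two sets meet only in $o(p_+)$, where $s=0$, and in $o(p_-)$, where $s=1$ and $t=0$. Quantifier elimination yields a formula for $D(K)$.

The parameters $s,t,u$ are continuous functions of an inverter input. If $u>0$, the input also determines $w$ and $a$, and its unique solution is
\begin{equation}\label{eq:unique}
  \bigl(as,\ ws(as^2-s+1)\bigr).
\end{equation}
If $u=0<t$, the solution set is a line depending only on $s$ and $w$. For fixed $s>0$, the two lines with $w=0,1$ meet exactly in
\begin{equation}\label{eq:far}
  (1-1/s,\ 0).
\end{equation}
The purpose of the inverter inputs is to force different colors at the two poles. The idea of a forced value that diverges along a curve is taken from Hochster's example \cite[Example~3.4]{FK}.

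\subsubsection*{From a Retraction to a Coloring}

\begin{proof}[Proof of Proposition \ref{prop:key}(a)]
Using a semialgebraic retraction, extend $g$ to a continuous semialgebraic map $(\zeta,\eta)\colon K\to\mathbb{S}$. Then $K$ is the disjoint union of $K_0:=\{|\zeta|=1\}$ and $K_\pm:=\{|\zeta|<1,\ \eta=\pm1\}$. We assign colors as follows.
\begin{itemize}
\item The blank $o(p)$ has color $1$ if $\eta(p)\ge0$, and color $2$ otherwise.
\item Line and vertex inputs have color $2$ over $K_+$ and color $1$ over $K_-$.
\item Over $p\in K_0$, a line input with index $i$ has color $1$ if $\zeta_i(p)\le0$, and a vertex input with index $i$ has color $1$ if $\zeta_i(p)>0$. Otherwise they have color $2$.
\item An inverter input with $s>0$ has color $1$ if $u>0$, and color $2$ if $u=0$.
\end{itemize}
Define continuous maps on $K$ by $\omega_1:=(\zeta_1^+,\zeta_2^+)$ and $\omega_2:=(\zeta_1^-,\zeta_2^-)$. The value of an input of color $c$ over $p$ is the orthogonal projection of $\omega_c(p)$ onto its solution set. An inverter input with $s>0$ gets the value \eqref{eq:unique} if $u>0$, and \eqref{eq:far} if $u=0$. The only input covered twice is $o(p_-)$, and both rules give it color $2$ and value $(0,0)$. All these data are semialgebraic.

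It suffices to check continuity on each color class separately within the two compact parts of $D(K)$. Near a line or vertex input the solution set is constant, so continuity there follows from that of $\omega_c$.

On $K_0$ we have $\beta_i(\omega_1)=\zeta_i^+$ and $\beta_i(\omega_2)=\zeta_i^-$ for all three $i$. Hence $\omega_c(p)$ solves every line input of color $c$ over $p\in K_0$. The same holds for vertex inputs. Indeed, on $\Lambda_i\cap K_0$ either $\zeta_i>0$ and $\zeta_{i'},\zeta_{i''}\le0$, or $\zeta_i<0$ and $\zeta_{i'},\zeta_{i''}\ge0$.

Now let $o(p)$ have color $1$. Since $\eta(p)\ge0$, a neighborhood of $p$ misses $K_-$. Every input of color $1$ over a point $p'$ of this neighborhood is a blank or lies over $K_0$, so its value is $\omega_1(p')$. This gives continuity at $o(p)$. For a blank of color $2$, argue in the same way with $K_+$ and $\omega_2$.

Among the inverter inputs, those of color $2$ have $s>0$, where \eqref{eq:far} is continuous. Those of color $1$ are the inputs with $u>0$ and the blank $o(p_+)$. The unique solution \eqref{eq:unique} is continuous where $u>0$, and it tends to $(0,0)=\omega_1(p_+)$ as $s\to0$.
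\end{proof}

\subsubsection*{From a Coloring to a Retraction}

\begin{proof}[Proof of Proposition \ref{prop:key}(b)]
Fix a thin coloring with values $\sigma$ and open sets $O_c$.

\emph{Step 1: The blanks at the poles have different colors.}
Let $W$ be the set of inverter inputs with $s>0$ and $u=0$. It consists of two connected sets, for $w=0$ and $w=1$, which meet along $t=0$. So $W$ is connected, and it contains $o(p_-)$.

Say that a color $c$ \emph{reaches} $z\in W$ \emph{through} $a\in\{1,2,3\}$ if $z$ is a limit of inverter inputs of color $c$ with $u>0$ and parameter $a$. This is a closed condition on $z$. For each $z$ and $a$, some color reaches $z$ through $a$. If the color of $z$ itself does, then the first coordinate of $\sigma(z)$ equals $as$ by \eqref{eq:unique}. Since $s>0$, this happens for at most one $a$.

Let $z\in W$ have color $c$, and let $z'\in W\cap O_c$ have a color $c'\ne c$. Only $c$ and $c'$ occur near $z'$, so $c$ reaches $z'$ through at least two values of $a$. If such points $z'$ accumulated at $z$, then $c$ would reach $z$ through two values of $a$, which is impossible. The color is therefore locally constant on $W$, and hence constant.

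It follows that $\sigma$ is continuous on $W$. Letting $t\to0$ for both values of $w$ shows that $\sigma$ takes the value \eqref{eq:far} at the input with parameters $s>0$ and $t=u=0$. As $s\to0$, these inputs converge to $o(p_+)$ and their values diverge. So $o(p_+)$ does not have the color of $W$, which is the color of $o(p_-)$. We name the color of $o(p_+)$ as $1$.

\emph{Step 2: A set separating the poles.}
For $p\in K$ and a color $c$, let $\mathcal F_c(p)$ be the collection of those sets $M$ among $\ell_1,\ell_2,\ell_3,\{v_1\},\{v_2\},\{v_3\}$ for which $o(p)$ is a limit of line or vertex inputs of color $c$ with solution set $M$. Call $c$ \emph{consistent} at $p$ if some point of $\C^2$ lies in all members of $\mathcal F_c(p)$. For each $M$, the condition $M\in\mathcal F_c(p)$ is closed in $p$, so consistency is an open condition. The color of $o(p)$ is consistent at $p$, as witnessed by $\sigma(o(p))$. Thus the open sets
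\[
  U_c:=\{p\in K: o(p)\in O_c \text{ and } c \text{ is consistent at } p\}
\]
cover $K$. By Step~1, so do
\[
  U:=U_1\setminus\{p_-\}\qquad\text{and}\qquad U':=\Bigl(\bigcup_{c\ne1}U_c\Bigr)\setminus\{p_+\}.
\]
Choose a continuous function $\tau\colon K\to[-1,1]$ that equals $1$ on $K\setminus U'$ and $-1$ on $K\setminus U$. Then $\tau(p_\pm)=\pm1$, and the compact set $Z:=\tau^{-1}(0)$ lies in $U\cap U'$. For every $p\in Z$ there is therefore a color $c\ne1$ such that $1$ and $c$ are both consistent at $p$ and no other color occurs near $o(p)$.

\emph{Step 3: A map on the separating set.}
Put
\[
  F_i:=\{p:\ell_i\in\mathcal F_1(p)\},\qquad F_i':=\{p:\ell_i\in\mathcal F_c(p)\text{ for some }c\ne1\}.
\]
These sets are closed, and $F_i\cup F_i'=K$. Define $\psi\colon K\to\R^3$ by $\psi_i(p):=d(p,F_i')-d(p,F_i)$. Then $\psi_i<0$ outside $F_i$, and $\psi_i>0$ outside $F_i'$.

Let $p\in Z$, and let $c$ be as at the end of Step~2. Then $p\in F_i'$ if and only if $\ell_i\in\mathcal F_c(p)$. Neither $\mathcal F_1(p)$ nor $\mathcal F_c(p)$ contains all three lines. Hence
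\begin{equation}\label{eq:signs}
  \min_i\psi_i<0<\max_i\psi_i\quad\text{on } Z.
\end{equation}
If moreover $p\in\Lambda_i$, then $\{v_i\}$ belongs to $\mathcal F_1(p)$ or to $\mathcal F_c(p)$. Since $v_i\notin\ell_i$, we get $\psi_i(p)<0$ in the first case and $\psi_i(p)>0$ in the second. Two different vertices cannot belong to the same collection. Therefore
\begin{equation}\label{eq:psi}
  \psi_i\ne0 \text{ on } Z\cap\Lambda_i,\qquad \psi_i\psi_j<0 \text{ on } Z\cap\Lambda_i\cap\Lambda_j \text{ for } i\ne j.
\end{equation}
Let $\bar\psi$ be obtained from $\psi$ by subtracting the mean of its three coordinates from each of them. By \eqref{eq:signs}, it maps $Z$ into $\Pi\setminus\{0\}$.

\emph{Step 4: On $Z\cap L$, the maps $\bar\psi$ and $\zeta$ are homotopic in $\Pi\setminus\{0\}$.}
The set $Z$ contains no pole. By \eqref{eq:lunes} and \eqref{eq:psi}, the formula $\epsilon:=\operatorname{sign}(\psi_i\zeta_i)$ on $Z\cap\Lambda_i$ defines a function $\epsilon\colon Z\cap L\to\{\pm1\}$. It is continuous because the $\Lambda_i$ are closed.

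Suppose that $\epsilon\bar\psi$ is a negative multiple of $\zeta$ at a point of $Z\cap\Lambda_i$. If $\zeta_i>0$ there, then $\zeta_i$ is the largest coordinate of $\zeta$. So $\epsilon\psi_i$ is the smallest coordinate of $\epsilon\psi$, and it is negative by \eqref{eq:signs}. If $\zeta_i<0$, then $\epsilon\psi_i$ is the largest coordinate and is positive. Both cases contradict $\epsilon\psi_i\zeta_i>0$.

The straight-line homotopy from $\zeta$ to $\epsilon\bar\psi$ thus avoids $0$. A homotopy from $\epsilon\bar\psi$ to $\bar\psi$ is obtained by rotating the plane $\Pi$ through half a turn over the set $\{\epsilon=-1\}$, which is open and closed in $Z\cap L$.

\emph{Step 5: The retraction.}
By Step~4 and Borsuk's theorem, $\zeta|_{Z\cap L}$ extends to a continuous map $Z\to\Pi\setminus\{0\}$. Glue this map to $\zeta$ on $L$, and extend the result by Tietze's theorem to $\tilde\zeta\colon K\to\Pi$. The map $(\tilde\zeta,\tau)\colon K\to\Pi\times\R$ has no zero. On $L$, the straight-line homotopy from $(\zeta,\tau)$ to $g=(\zeta,\eta)$ has no zero either, since $\zeta$ vanishes only at $p_\pm$, where $\tau=\eta=\pm1$. By Borsuk's theorem, $g$ extends to a map $K\to(\Pi\times\R)\setminus\{0\}$. Projecting radially onto $\mathbb{S}$ and applying $g^{-1}$ gives a retraction.
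\end{proof}

\subsubsection*{Arbitrary Numbers of Labels}

For an input class $D$, let its \emph{cone} $CD$ be the class of least squares problems
\[
  tAx\approx tb,\qquad t\xi\approx1\qquad\text{with }(A,b)\in D,\ 0\le t\le1,
\]
in the unknowns $(x,\xi)$. It has one more row and one more column than $D$.

\begin{lemma}\label{lem:cone}
Let $P=\LS$, or let $P=\fsum$ and $\operatorname{Re}\fsum\ge0$ on $D$. If $D$ has a semialgebraic $k$-coloring, then $CD$ has a semialgebraic $(k+1)$-coloring. If $CD$ has a $(k+1)$-coloring, then $D$ has a $k$-coloring. In the case of $\fsum$, we again have $\operatorname{Re}\fsum\ge0$ on $CD$.
\end{lemma}

\begin{proof}
The parameter $t=0$ gives a single input, the apex, at which $\fsum=0$. The remaining inputs correspond homeomorphically to the pairs $(z,t)\in D\times(0,1]$. Their solution set is $\LS(z)\times\{1/t\}$, and $\fsum$ equals $\fsum(z)+1/t$. This proves the last claim. For the first, give $(z,t)$ the color of $z$ and the corresponding value, and give the apex a new color and the value $0$.

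Conversely, take a $(k+1)$-coloring of $CD$. As $t\to0$, the inputs $(z,t)$ converge to the apex and their values diverge, both uniformly in $z$. For small $t>0$, the color of the apex is therefore absent from $D\times\{t\}$. Dropping the last coordinate of the values, or subtracting $1/t$ from them, gives a $k$-coloring of $D$.
\end{proof}

Appending zero rows to a class, or zero columns to its matrices, does not affect the existence of colorings or of semialgebraic colorings for $\LS$ or $\fsum$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $2\le k\le n$. Apply the cone construction $k-2$ times to $D(K)$. This gives a class of real $(k+10)\times k$ systems, which we pad with zeros to a class $D$ of size $m\times n$. By Proposition~\ref{prop:key} and Lemmas~\ref{lem:machines} and~\ref{lem:cone}, we have $\adv(\LS,D)\le k$ if and only if $K$ retracts onto $L$. The latter is undecidable.

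For $k\ge n+1$ the answer is always positive by \eqref{eq:rank}.

For $k=1$ we follow \cite{FK}. Given $D$, put $H^0:=\LS$ and
\[
  H^{j+1}(z):=\{x\in H^j(z):\dist(x,H^j(z'))\to0\text{ as }z'\to z\text{ in }D\}.
\]
By \cite[Lemma~5]{FK}, this refinement of a family of affine subspaces of $\R^r$ over a compact metric space is stationary after $2r+1$ steps. Here $r=2n$, and a formula for $G:=H^{4n+1}$ can be computed. Every continuous choice of solutions on $D$ takes its values in $G$. Conversely, if all the affine spaces $G(z)$ are non-empty, then $G$ is lower semicontinuous because it equals its own refinement. By Lemma~\ref{lem:machines}, $\adv(\LS,D)=1$ holds exactly if all $G(z)$ are non-empty, and this is decidable.
\end{proof}

\subsubsection*{The Remarks Following Theorem \ref{thm:main}}

To obtain consistent systems, introduce a third unknown $\xi$ and replace the rows $0=q_i$ in $D(K)$ by the eleven rows $\xi=0$ and $q_i\xi=0$. The new class is homeomorphic to $D(K)$, and each solution set is multiplied by $\{0\}$. So Proposition~\ref{prop:key} applies to it.

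It is decidable whether given formulas define a $2$-coloring of $D(K)$. A computable bound on their length would thus allow one to decide retractability by exhaustive search.

Finally, let $K$ be arbitrary. The inverter inputs with $0<s<1$ form an open subset of $D(K)$, which we color as in the proof of Proposition~\ref{prop:key}(a). The second open set consists of all inputs except the inverter inputs with $s=1/2$. On it, give all blanks color $1$ and all line and vertex inputs color $2$, with their minimum norm solutions as values. Treat the inverter inputs with $s>0$ as before, but exchange the two colors for $s>1/2$. The value at both poles is $(0,0)$, and continuity on each color class follows from \eqref{eq:unique} and \eqref{eq:far}.

\subsection*{Proof of Theorem \ref{thm:gap}}

Let $D$ and $D'$ be input classes of sizes $m\times n$ and $m'\times n'$. Let $D\triangleleft D'$ be the class of least squares problems
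\[
  Ax\approx b,\qquad tx\approx0,\qquad tA'x'\approx tb',\qquad t\xi\approx1
\]
in the unknowns $(x,x',\xi)$, where $z=(A,b)\in D$, $z'=(A',b')\in D'$ and $0\le t\le1$. Its size is $(m+n+m'+1)\times(n+n'+1)$.

The inputs with $t=0$ form a copy of $D$, with solution sets $\LS(z)\times\C^{n'+1}$. The other inputs correspond homeomorphically to the triples $(z,z',t)$ with $t>0$, and their solution sets are
\begin{equation}\label{eq:stack}
  \{(A^HA+t^2I)^{-1}A^Hb\}\times\LS(z')\times\{1/t\}.
\end{equation}

\begin{lemma}\label{lem:stack}
The following statements hold for the problem $\LS$.
\begin{enumerate}[label=(\alph*)]
\item If $D$ and $D'$ have semialgebraic colorings with $k$ and $k'$ colors, then $D\triangleleft D'$ has one with $k+k'$ colors.
\item If $D$ has no thin coloring and $D\triangleleft D'$ has a $k$-coloring, then $k>3$ and $D'$ has a $(k-3)$-coloring.
\end{enumerate}
\end{lemma}

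\begin{proof}
(a) Use the coloring of $D$ for $t=0$, and that of $D'$ with a disjoint set of colors for $t>0$. The first and third factors in \eqref{eq:stack} are continuous for $t>0$.

(b) The inputs with $t=0$ and the first blocks of their values give a coloring of $D$. Let $O_c$ be the set of those $z\in D$ which, viewed as inputs with $t=0$, are not limits of inputs of color $c$ with $t>0$. This set is open in $D$. It contains the color class $c$, because $1/t$ diverges as $t\to0$.

The coloring of $D$ is not thin, so some $z$ lies in three of the sets $O_c$. As $t\to0$, the inputs $(z,z',t)$ converge to $z$ uniformly in $z'\in D'$. For small $t>0$, three colors are therefore absent from the non-empty set $\{z\}\times D'\times\{t\}$. By \eqref{eq:stack}, the second blocks of the values give a coloring of $D'$ with the remaining colors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
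Put $D_1:=D(K)$ and $D_{j+1}:=D(K)\triangleleft D_j$. Then $D_j$ has size $(15j-3)\times(3j-1)$.

If $K$ retracts onto $L$, then $D_j$ has a semialgebraic $2j$-coloring, so $\adv(\LS,D_j)\le2j$. Otherwise $D(K)$ has no thin coloring by Proposition~\ref{prop:key}. In particular, it has no $2$-coloring, and by Lemma~\ref{lem:stack}(b) and induction every coloring of $D_j$ has at least $3j$ colors. Together with Lemma~\ref{lem:machines} and \eqref{eq:rank}, this gives $\adv(\LS,D_j)=3j$. An algorithm distinguishing the two cases would decide retractability.

For the last statement, choose $j$ with $2j\rho+C<3j$. The test $\alpha(D_j)<3j$ would distinguish the two cases.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sum}}

We first show that a connected family of flags fixes the roles of the colors when no color is to spare. Let $T_r:=\{u\in\R^r:1\ge u_1\ge\dots\ge u_r\ge0\}$, where $T_0$ is a point. The \emph{height} of $u\in T_r$ is the number of its non-zero coordinates.

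\begin{lemma}\label{lem:rigid}
Let $Q$ be a non-empty, connected and locally connected metric space. Let $\gamma_0,\dots,\gamma_r\colon Q\to\C$ be continuous and pairwise distinct at every point. Define $f$ on $Q\times T_r$ by $f(\theta,u):=\gamma_j(\theta)$, where $j$ is the height of $u$. In every $(r+1)$-coloring for $f$, the colors can be numbered $0,\dots,r$ such that, for all $\theta$ and $j$, the point $(\theta,0)$ lies in the closure of the set of points of height $j$ and color $j$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$. The map
\[
  (\theta,u)\mapsto\bigl((\theta,u_1),(u_2/u_1,\dots,u_r/u_1)\bigr)
\]
identifies the points of positive height with $(Q\times(0,1])\times T_{r-1}$ and lowers heights by one. The induction hypothesis, with the functions $\gamma_1,\dots,\gamma_r$, thus applies over every non-empty connected open subset of $Q\times(0,1]$ over which one color is absent.

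Let $c$ be the color of $(\theta,0)$. Since $\gamma_0(\theta)$ differs from the other $\gamma_j(\theta)$, the color $c$ is absent over some box $Q_\theta\times(0,\delta_\theta)$, where $Q_\theta$ is a connected open neighborhood of $\theta$ and $0<\delta_\theta\le1$. Apply the induction hypothesis over this box and let $u_1\to0$. For each $\theta'\in Q_\theta$, every color other than $c$ then accumulates at $(\theta',0)$ along points of a fixed positive height. Such a color cannot be the color of $(\theta',0)$, so $(\theta',0)$ has color $c$.

The color of $(\theta,0)$ is therefore locally constant in $\theta$, and hence constant. Give it the number $0$. The union of all the boxes is open. It is connected, because $Q$ is connected and two boxes meet whenever their bases do. The color $0$ is absent over this union. Apply the induction hypothesis over it to number the other colors, and let $u_1\to0$.
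\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
We identify $\partial\Delta^3$ with the set of non-negative vectors in $\R^4$ that have sum $1$ and at least one zero coordinate. Let $\pi=(\pi_0,\dots,\pi_3)\colon L\to\partial\Delta^3$ be the homeomorphism given by the barycentric coordinates of $g_0$.

We use $14\times4$ systems consisting of four rows $\mu_jx_j=e_j$, for $j=0,\dots,3$, and ten rows $0=q_i$. For such a system, $\fsum$ is the sum of $e_j/\mu_j$ over all $j$ with $\mu_j\ne0$. Let $E(K)$ consist of the following inputs.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Blanks} $o(p)$ for $p\in K$. Here $\mu=e=0$ and $q=(p,0)$, so $\fsum=0$.
\item \emph{Unit inputs} over $p\in K$, for $0<t\le1$. Here $\mu=e=(t,0,0,0)$ and $q=(p,t)$, so $\fsum=1$.
\item \emph{Chain inputs} over $p\in L$, for $0<t\le1$ and $u\in T_3$. Put
\[
  \gamma_{-1}:=0,\qquad\gamma_j(p,t):=\pi_j(p)+jt\sqrt{-1}\quad(j=0,\dots,3),
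\]
and let $\mu=t\,(1,u_1,u_2,u_3)$, $e_j=\mu_j(\gamma_j-\gamma_{j-1})$ and $q=(p,0)$. If $u$ has height $j$, then $\fsum=\gamma_j(p,t)$.
\end{enumerate}
The three kinds are disjoint, and the unit and chain inputs over $p$ tend to $o(p)$ as $t\to0$. So $E(K)$ is an input class, it can be computed from $(K,L)$, and $\operatorname{Re}\fsum\ge0$ on it.

Suppose that $K$ retracts onto $L$, and extend $\pi$ to a continuous semialgebraic map $K\to\partial\Delta^3$. Give $o(p)$ the least color $j$ with $\pi_j(p)=0$. Give a unit input over $p$ the least color $j$ with $\pi_j(p)\ge1/4$. Color each chain input by its height. The unit inputs and the chain inputs each form an open subset of $E(K)$, and there $\fsum$ is continuous on every color class. Near a blank $o(p)$ of color $j$ there is no unit input of color $j$, and along chain inputs of color $j$ tending to $o(p)$ the values tend to $\pi_j(p)=0$. We have obtained a semialgebraic $4$-coloring.

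Conversely, take any $4$-coloring of $E(K)$. Apply Lemma~\ref{lem:rigid} to the chain inputs, with $Q=L\times(0,1]$ and $r=3$, and number the colors accordingly. Letting $t\to0$, we see that for all $p\in L$ and all $j$ the blank $o(p)$ is a limit of inputs of color $j$ whose values tend to $\pi_j(p)$. Hence
\begin{equation}\label{eq:boundary}
  \pi_j(p)=0\quad\text{whenever $p\in L$ and $o(p)$ has color $j$.}
\end{equation}
Let $F_j$ be the closed set of all $p\in K$ such that $o(p)$ is a limit of unit inputs of color $j$. These four sets cover $K$. If $o(p)$ has color $j$, then $p\notin F_j$, since the values $0$ and $1$ differ. Therefore
\[
  \psi_j(p):=\frac{d(p,F_j)}{\sum_{i=0}^3d(p,F_i)}
\]
defines a continuous map $\psi\colon K\to\partial\Delta^3$, and $\psi_j(p)>0$ if $o(p)$ has color $j$. By \eqref{eq:boundary}, $\psi(p)\ne\pi(p)$ for all $p\in L$.

Thus $\psi\circ\pi^{-1}$ is a self-map of the $2$-sphere $\partial\Delta^3$ without fixed points. It is therefore homotopic to a homeomorphism $\kappa$, namely the antipodal map under an identification with the round sphere. Then $\pi$ is homotopic to the restriction of $\kappa^{-1}\circ\psi$ to $L$. By Borsuk's theorem $\pi$ extends to $K$, so $K$ retracts onto $L$.

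For $4\le k\le n$, apply the cone construction $k-4$ times to $E(K)$ and pad with zeros to size $m\times n$. By Lemma~\ref{lem:cone}, the resulting class has a semialgebraic $k$-coloring if $K$ retracts onto $L$, and it has no $k$-coloring otherwise. Together with Lemma~\ref{lem:machines}, this proves both statements.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:MP}}

\begin{proof}
Put $r:=\min(m,n)$. We claim that the rank is at most $r-j$ on $D^j$. Suppose this holds for $j$, and let a point of $D^j$ have rank $r-j$. All nearby points of $D^j$ then have the same rank, so the point is not in $D^{j+1}$. This proves the claim, and $D^{r+1}=\emptyset$ follows. Quantifier elimination produces formulas for the sets $D^j$ and finds the first empty one. The function $h$ is semialgebraic and continuous on each $D^j\setminus D^{j+1}$, so Lemma~\ref{lem:machines} gives the upper bound.

For the lower bound, let $\varphi:=\norm{A^\dagger}_F$ in cases I and II, $\varphi:=\norm{A^\dagger b}_2$ in cases IV and V, $\varphi:=-h$ in case III, and $\varphi:=h$ in case VI. We claim that $\varphi$ is a lower semicontinuous real function and that, for $z_i\to z$,
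\begin{equation}\label{eq:equiv}
  h(z_i)\to h(z)\quad\Longleftrightarrow\quad\varphi(z_i)\to\varphi(z).
\end{equation}
If $(A_i,b_i)\to(A,b)$, then every cluster point of $A_i^\dagger b_i$ solves $A^HAx=A^Hb$. Its norm is thus at least $\norm{A^\dagger b}_2$, with equality only if it equals $A^\dagger b$. This proves the claim for IV and V. The same argument applies to I and II, since $A^\dagger$ is the unique solution of $A^HAX=A^H$ of least Frobenius norm. The function VI is the product of II and a non-negative continuous function. The function III is an infimum of continuous functions, so its negative is lower semicontinuous. In these last two cases \eqref{eq:equiv} is trivial.

Take any coloring of $D$ for $h$. We show by induction on $j$ that every neighborhood in $D$ of a point of $D^j$ meets at least $j+1$ color classes. This is clear for $j=0$.

Let $z\in D^{j+1}$ have color $c$. By \eqref{eq:equiv} and lower semicontinuity, there is $\varepsilon>0$ such that the open set $\Omega:=\{\varphi>\varphi(z)+\varepsilon\}$ contains points of $D^j$ arbitrarily close to $z$. Also, $\varphi$ is continuous on the color class $c$. For every sufficiently small open neighborhood $U$ of $z$ in $D$, the color $c$ is therefore absent from $U\cap\Omega$. But $U\cap\Omega$ is a neighborhood of a point of $D^j$, so it meets at least $j+1$ color classes. Together with $c$, this gives $j+2$ classes meeting $U$.

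Hence $D^j\ne\emptyset$ excludes a $j$-coloring, and Lemma~\ref{lem:machines} gives $\adv(h,D)\ge j+1$.
\end{proof}

\end{document}
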